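# The Minimax Rate of Nonconvex Kernel Learning from Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) learns in a reproducing kernel Hilbert space from one gradient per example. For nonnegative nonconvex losses with $\alpha$-Hölder derivatives, Lei, Hu, Li and Tang bounded its squared gradient norm by $\tilde O(T^{-\alpha/(1+\alpha)})$ and described the case $\alpha=1$ as minimax optimal. We study how far any method with the same feedback can improve this rate. Our main result is a lower bound $\tilde\Omega(\min\{\sqrt d/T,\,T^{-2/3}\})$ for all adaptive randomized methods, which holds for the linear kernel in dimension $d$ and smooth Lipschitz losses. A matching upper bound holds for Lipschitz losses with any Hölder exponent. Without bounded gradients, we attain $\tilde O(T^{-2/3})$ for $\alpha\le1/2$, and $\tilde O(T^{-3/5})$ or better for every $\alpha$.

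## I. Introduction

SGD is the standard way to fit a model to a stream of data. It evaluates the gradient of each example at a single point and then discards the example. For nonconvex losses, its progress is usually measured by the squared norm of the gradient of the risk.

The limits of this procedure are known for unstructured objectives. With gradient noise of bounded variance, SGD attains the rate $T^{-1/2}$ [2], and no method does better [3]. Lei et al. [1] studied prediction in a reproducing kernel Hilbert space (RKHS). They replaced the bound on the gradients by nonnegativity of the loss and obtained $\tilde O(T^{-\alpha/(1+\alpha)})$ for $\alpha$-Hölder gradients. The general lower bounds do not apply to their model, in which each loss depends on the predictor through one linear functional. Such a loss is constant along hyperplanes, so a gradient observed at one point carries information about distant points.

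In this paper we show that the limiting exponent in the kernel model is $2/3$. We construct smooth Lipschitz problems on which no method with the feedback of SGD does better, whatever its memory or computing time. We then give a method that reaches this limit for every Hölder exponent when the loss is Lipschitz, and for $\alpha\le1/2$ when it is not. Thus the rate in [1] can be improved polynomially for every $\alpha$, including $\alpha=1$. For Lipschitz losses we also determine the dependence on the dimension, which is $\sqrt d$.

## II. Problem Formulation and Main Results

Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H_K$ be its RKHS, so that $w(x)=\langle w,K_x\rangle$. Examples $z=(x,y)$ are drawn independently from a distribution $\rho$, and the risk is
$$\mathcal E(w)=\mathbb E\,\ell(w(x),y).$$
We write $\ell'$ for the derivative of the loss in its first argument. The SGD update is $w_{t+1}=w_t-\eta_t\ell'(w_t(x_t),y_t)K_{x_t}$. We consider all methods that receive the information used by this update.

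**Definition 1.** In round $t=1,\dots,T$, a *gradient method* chooses $w_t\in\mathcal H_K$ as a measurable function of its past observations and internal randomness. A fresh example is then drawn, and the method observes $x_t$ and $\ell'(w_t(x_t),y_t)$. Its output $w_{T+1}$ is chosen in the same way. The method knows $K$, $T$ and the assumptions in force.

The first assumption is a normalized form of the setting of [1]. The second is a bounded gradient condition, which we impose only where stated.

**Assumption 1.** Let $\alpha\in(0,1]$. We have $\ell\ge0$, $\mathcal E(0)\le1$, and $|\ell'(a,y)-\ell'(b,y)|\le|a-b|^\alpha$ for all $a,b,y$.

**Assumption 2.** We have $|\ell'(a,y)|\le1$ for all $a,y$.

We use the following known consequences of Hölder continuity.

**Lemma 1** ([1, Lemma 1]). *Let $\phi$ be a function on a Hilbert space with $\|\nabla\phi(w)-\nabla\phi(w')\|\le\|w-w'\|^\alpha$ for all $w,w'$. Then*
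$$|\phi(w+v)-\phi(w)-\langle\nabla\phi(w),v\rangle|\le\|v\|^{1+\alpha}/(1+\alpha).\tag{1}$$
*If also $\phi\ge0$, then $\|\nabla\phi\|^{(1+\alpha)/\alpha}\le\frac{1+\alpha}{\alpha}\phi$.*

Under Assumption 1 the lemma applies to $\mathcal E$ and to each $\ell(\cdot,y)$. Together with Young's inequality it gives
$$\ell'(a,y)^2\le2\ell(a,y)+1.\tag{2}$$

### A. A lower bound for all gradient methods

Our main theorem covers every iterate as well as the output.

**Theorem 2.** *There are absolute constants $C,T_0$ with the following property. Let $T\ge T_0$ and $d\ge\log^3T$, and let $K$ be the linear kernel on the unit ball of $\mathbb R^d$. For every gradient method there is a problem, satisfying Assumption 2 and Assumption 1 for all $\alpha\in(0,1]$, on which with probability at least $1-1/T$*
$$\min_{t\le T+1}\|\nabla\mathcal E(w_t)\|^2\ \ge\ \frac1{\log^CT}\min\Big\{\frac{\sqrt d}T,\ T^{-2/3}\Big\}.$$

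**Remark 1.** The theorem covers arbitrary step sizes, momentum, averaging, preconditioning and queries far from the current iterate. The loss $\ell$ in the construction depends only on $T$ and may be known to the method. Only $\rho$ is unknown.

### B. Upper bounds with and without bounded gradients

Part (a) below shows that Theorem 2 is sharp. Part (b) removes the bound on the gradients. The notation $\tilde O$ hides powers of $\log T$ and constants depending on $\alpha$.

**Theorem 3.** *Let Assumption 1 hold and let $d=\dim\mathcal H_K\le\infty$.*

*(a) Under Assumption 2, there is a gradient method with*
$$\mathbb E\|\nabla\mathcal E(w_{T+1})\|^2=\tilde O\big(\min\{\sqrt d/T,\ T^{-2/3}\}\big).$$

*(b) Without Assumption 2, there is a gradient method with*
$$\mathbb E\|\nabla\mathcal E(w_{T+1})\|^2=\tilde O\big(T^{-2/(3+\gamma)}\big),\qquad\gamma=\frac{\max\{2\alpha-1,0\}}{\alpha(1+2\alpha)}\le\frac13.$$

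Combining the two theorems gives the minimax rates.

**Corollary 4.** *Up to logarithmic factors, the minimax value of $\mathbb E\|\nabla\mathcal E(w_{T+1})\|^2$ for gradient methods, in the worst case over kernels, is*

*(a) $\min\{\sqrt d/T,\,T^{-2/3}\}$ under Assumptions 1 and 2, for every $\alpha$ and every dimension bound $d\ge\log^3T$;*

*(b) $T^{-2/3}$ under Assumption 1 alone, for every $\alpha\le1/2$.*

**Remark 2.** The exponent $\alpha/(1+\alpha)$ of [1] tends to zero with $\alpha$, whereas the exponents in Corollary 4 do not depend on $\alpha$. We do not settle the case $\alpha>1/2$ with unbounded gradients, where the exponent lies between $2/(3+\gamma)\ge3/5$ and $2/3$. Theorem 3 concerns the number of gradients. Its method minimizes a nonconvex estimate over a ball, and we make no claim of computational efficiency.

## III. Related Work and Discussions

The closest lower bounds are those of Arjevani et al. [3]. They prove $\Omega(T^{-1/2})$ under bounded variance and $\Omega(T^{-2/3})$ under mean-squared smoothness, even if each sample can be queried at several points. Their oracles return rare large gradients and do not come from losses of the form $\ell(w(x),y)$. The bounds in [4], [5] for nonconvex problems are specific to SGD. For general methods in the kernel model, we know of no earlier lower bound beyond the order $1/T$ of mean estimation (see [9]).

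Variance reduction attains $\tilde O(T^{-2/3})$ for smooth samples [6], [7], but it evaluates each example at two points. Theorem 3 uses one evaluation and needs only Hölder continuity. Learners that see the labels have been studied for generalized linear models in [8], [9]. For smooth Lipschitz losses, the dimension-free bound of Arora et al. [9] gives a squared gradient of $\tilde O(T^{-4/5})$ at a constant privacy level. The restriction to gradient feedback in Theorem 2 is therefore essential.

Our hard function follows the tradition of chains [10] and hidden descent paths [11], including the nested paths of [12]. Its reuse of coordinates resembles Bennett's reversible pebbling [13], and its representation by losses is a windowed form of random Fourier features [14]. We also use the standard device of drawing a second sample from a posterior. The new difficulty is that every part of the path influences the answers to queries made anywhere.

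The upper bound combines Catoni's truncation with Gaussian posteriors [15] and PAC-Bayesian chaining [16]. Its localization draws on Ekeland's principle [17] and recursive regularization [18]. Lemma 9 is a bound of Nyström type [19], which we prove for completeness.

## IV. Proofs

Throughout, $Z$ and $G$ denote a standard Gaussian scalar and vector. The letter $C$ denotes absolute constants that may change between occurrences.

### A. Proof of Theorem 2

We build a function whose stationary points lie at the end of a sequence of random secrets. Each secret has an *address* and a *key*. A query far from the address rarely receives a signal from the secret. While the key is unknown, that signal also has negligible mean. The constraint $\|x\|\le1$ forces the secrets to share coordinates, which we arrange by a recursive program.

Let $T$ be large and put $\Lambda=\lceil\log^2T\rceil$. In this subsection, $a\lesssim b$ means $a\le\Lambda^Cb$. A quantity is *negligible* if its size is at most $T^Ce^{-\Lambda/C}$. For $G\in\mathbb R^m$ with $m\ge\Lambda$ and any fixed line $\mathcal L$, the $\chi^2$ tail bounds give
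$$\mathbb P(\|G\|>2\sqrt m)+\mathbb P\big(\operatorname{dist}(G,\mathcal L)\le\sqrt m/2\big)\le e^{-m/C}.\tag{3}$$

Let $J$ be the largest integer with $8^J\le T$ and $4^{J+1}\Lambda\le d$. Then $J\ge1$, $M:=J+3\le\sqrt\Lambda$, and $2^J\gtrsim\min\{T^{1/3},\sqrt d\}$. It suffices to prove a lower bound $\gtrsim2^J/T$.

#### 1) The program

Write $w=(s,X)$, where $s\in\mathbb R$ is a clock and $X$ consists of registers $0,\dots,J$. Register $j$ has two *blocks*, $a_j\in\mathbb R^\Lambda$ and $v_j\in\mathbb R^{4^j\Lambda}$. This uses at most $d$ coordinates, and the inputs will vanish on the others. Put $R_j=2^j\sqrt\Lambda$. A secret for register $j$ consists of an address $a^*\sim N(0,4^jI_\Lambda)$ and a key $v^*\sim N(0,I_{4^j\Lambda})$. All addresses and keys are independent.

Each register has a precision $p\in\{0,\dots,J+2\}$. It is *empty* if $p=0$ and *sharp* if $p=J+2$. There are two operations, each taking $M$ steps.

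- $\mathrm{load}(j)$ draws a new secret for the empty register $j$, raises its precision by one in each of $J+2$ steps, and then idles for one step.
- $\mathrm{erase}(j)$ lowers the precision of the sharp register $j$ by one in each of $J+2$ steps, and then idles for one step.

Let $\mathrm{Run}(0)$ do nothing. For $j\ge1$, let $\mathrm{Run}(j)$ be
$$\mathrm{load}(j-1);\ \ \mathrm{Run}(j-1);\ \ \mathrm{Run}(j-1);\ \ \mathrm{erase}(j);\ \ \mathrm{load}(j);\ \ \mathrm{erase}(j-1).$$
The program starts with empty registers and executes $\mathrm{load}(J);\mathrm{Run}(J)$. We regard it as an unfinished call of $\mathrm{Run}(J+1)$ and number its steps $1,\dots,N$. The *level* $j(n)$ of step $n$ is the argument of the innermost call containing it. Its weight is $q_n=2^{j(n)}$.

By induction, a call of $\mathrm{Run}(j)$ has at most $4M2^j$ steps and total weight at most $4Mj2^j$. For $j\le J$, it starts and ends with the registers $\ge j$ sharp and the others empty, and it does not touch the registers above $j$. Three properties follow.

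- **(P1)** At a step of level $j$, all registers above $j$ are sharp. The levels of consecutive steps differ by at most one.
- **(P2)** At a step of level $j$ after the first operation, the secret of the last load preceding the current operation is sharp. It lies in register $j-1$ or $j$.
- **(P3)** A secret of register $i$ is held only within one call of $\mathrm{Run}(i+1)$. Between two secrets, a register is empty for at least two steps.

Let $c_n$ list the secrets held after step $n$, with zeros in the empty registers. Let $A_n$ be the diagonal matrix whose part on register $j$, at precision $p$, is
$$0\ \ (p=0),\qquad R_j^{-1}I\ \ (p=1),\qquad\operatorname{diag}\big(\min\{1,2^{p-2-j}\}I_\Lambda,\ 2^{-j}I_{4^j\Lambda}\big)\ \ (p\ge2).$$
Consecutive nonzero precisions change an entry by a factor of at most $\sqrt\Lambda$. The matrix $A_n$ is determined by the level, the operation and the position within the operation. Hence the set $\mathcal A$ of distinct matrices has at most $4\Lambda$ elements. Define
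$$r_n=\|A_n(X-c_n)\|,\qquad\Psi_n=e^{-r_n^2/2}.$$

For $1\le n\le N$, let $L_n$ be the set of steps $m\le n$ such that no register that is nonempty at $m$ changes precision during steps $m+1,\dots,n$. Put $L_n=\emptyset$ for all other integers $n$. Then $n\in L_n\subseteq L_{n-1}\cup\{n\}$ for each step $n$, and $\Psi_m\ge\Psi_n$ for $m\in L_n$. Define
$$\Delta_n=q_n+\sum_{m\in L_{n-1}\setminus L_n}\Delta_m,\qquad\text{so that}\qquad\sum_{m\in L_n}\Delta_m=\sum_{m\le n}q_m.\tag{4}$$
These amplitudes have two further properties.

- **(P4)** We have $\Delta_n\le8\Lambda q_n$ and $\sum_{n\le N}q_n\le8\Lambda q_N$. In particular, the sum of the $\Delta_n$ over a call of $\mathrm{Run}(j)$ is $\lesssim2^j$.
- **(P5)** If register $i$ is nonempty at step $n$, then it is nonempty at some $m\in L_n$ with $\Delta_m\ge2^i$.

To check them, let $i>j(n)$ and let $m$ be the step preceding the call of $\mathrm{Run}(i)$ that contains $n$, with $m=0$ if $i=J+1$. The nonempty registers at $m$ are those $\ge i$, and they do not change up to step $n$. Thus $L_m\subseteq L_n$. For $i\le J$ this gives (P5), since $j(m)\ge i$. If $i\le j(n)$, then (P5) holds with $m=n$.

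With $i=j(n)+1$, the inclusion and (4) bound $\Delta_n$ by the weight of that call, which is at most $8\Lambda q_n$. Steps of level $J+1$ have $\Delta_n\le Mq_n$. Finally, $q_N=2^J$ and the total weight is at most $8M(J+1)2^J$. This proves (P4).

#### 2) The hard function

Let $D_m$ be the piecewise linear function with $D_m(n)=\Delta_m\mathbf 1[m\in L_n]$ at the integers. It satisfies $\int D_m\le N\Delta_m$ and $\int|D_m'|=2\Delta_m$. Extend the weights by $q_n=q_1$ for $n\le0$ and $q_n=q_N$ for $n>N$. Let $B$ be continuous with $B(0)=0$, and let its slope on $(n-1,n)$ be $q_n/2$ for $n\ge1$ and $-q_n/2$ for $n\le0$.

With $S\sim N(s,\Lambda^{-2})$, $\psi(u)=\sqrt{1+u^2}-1$ and $\delta=\Lambda^{-11}$, define
$$F(w)=\mathbb E\Big[B(S)-\sum_{m=1}^ND_m(S)\Psi_m\Big]+\delta\sum_{j=0}^J\sum_{b\in\{a_j,v_j\}}R_j\,\mathbb E\,\psi\big(\langle G,b\rangle/R_j\big).$$
Call the secrets *regular* if every address and key of register $j$ has norm at most $2R_j$, for all $j$. By (3), this fails with negligible probability.

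**Lemma 5.** *Suppose the secrets are regular and $\|\nabla F(w)\|\le\delta/10$. Then $a_J$ is within distance $1$ of the last address loaded into register $J$.*

*Proof.* Condition $S$ on $|S-s|\le1/4$. This changes $\nabla F$ negligibly, so the new gradient has norm at most $\delta/5$. The density of $S$ is now at most $\Lambda$. Let $n$ be an integer nearest to $s$. Only the terms $m\in L_{n-1}\cup L_n\cup L_{n+1}$ contribute. By (P3), those involving a given block $b$ have a common center $b^*$. We take $b^*=0$ if there are none.

*The registers.* Let $b$ be a block of register $i$, and let $\lambda_m$ be the diagonal entry of $A_m$ on it. The gradient in $b$ is
$$\sum_m\mathbb E[D_m(S)]\Psi_m\lambda_m^2\,(b-b^*)+\delta\,\mathbb E\big[Z\psi'(\|b\|Z/R_i)\big]\frac b{\|b\|}.$$
The last expectation lies in $[0,1]$. If $\|b\|\ge2R_i$, it exceeds $1/4$ and $\langle b-b^*,b\rangle\ge0$, which contradicts the gradient bound. Hence, for every $m$,
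$$\|b\|<2R_i,\qquad\mathbb E[D_m(S)]\Psi_m\lambda_m^2\|b-b^*\|\le2\delta.\tag{5}$$

Put $\eta=\Lambda^{-2}$. Call $m\in\{n,n+1\}$ *relevant* if $\mathbb P(m-1<S<m)\ge\eta$. Let $m\in[1,N]$ be relevant, and let register $i$ be nonempty at $m$. Take $m'\in L_m$ from (P5). On $(m-1,m)$ we have $D_{m'}(S)\ge2^i(S-m+1)$. The density bound therefore gives $\mathbb ED_{m'}(S)\ge2^i\eta^2/(2\Lambda)$.

Since $\Psi_{m'}\ge\Psi_m$ and $\lambda_{m'}=\lambda_m\ge1/R_i$, inequality (5) for $m'$ yields $\Psi_m\lambda_m\|b-b^*\|\le4\delta\Lambda^{11/2}$. Summing over at most $2\sqrt\Lambda$ blocks gives $\Psi_mr_m\le8\delta\Lambda^6\le\eta^2$. Thus $m$ is either *on*, meaning $r_m\le\eta$, or *off*, meaning $\Psi_m\le\eta$.

By (5), a register of precision one contributes at most $32$ to a squared distance $r_m^2$. So if step $m$ is on, each adjacent step $m'$ has $r_{m'}^2\le\Lambda\eta^2+32\le33$ and is not off. Likewise $r_1^2\le32$, so step $1$ is not off. We declare all $m\le0$ on and all $m>N$ off.

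*The clock.* Let $\sigma_m$ be the slope of $B-\sum_kD_k\Psi_k$ on $(m-1,m)$. For $1\le m\le N$, (4) gives
$$q_m/2-\Delta_m\Psi_m\ \le\ \sigma_m\ \le\ -q_m/2+\Delta_m(1-\Psi_m).$$
By (P4), $\sigma_m\le-q_m/4$ if $m$ is on, $\sigma_m\ge q_m/4$ if $m$ is off, and always $|\sigma_m|\le9\Lambda q_m$. These three statements also hold for $m\notin[1,N]$.

The derivative in $s$ is the average of $\sigma_n$ and $\sigma_{n+1}$, weighted by the probabilities of their intervals. If only one index $m$ were relevant, its size would be at least $(1-\eta)q_m/4-18\Lambda\eta q_m\ge1/8$. If both were relevant and of the same type, its size would be at least $1/4$. So both are relevant and their types differ. This is possible only if $n=N$ and $N$ is on. Register $J$ is sharp at step $N$, and the claim follows. ∎

#### 3) Realization as a learning problem

Let $\chi$ be the convolution of the indicator of $[-2\Lambda^2,2\Lambda^2]$ with $\Lambda$ copies of the uniform density on $[-\Lambda/2,\Lambda/2]$. Put $h(u)=\chi(u)\cos u$. Then $h=\cos$ on $[-\Lambda^2,\Lambda^2]$, $h$ vanishes outside $[-3\Lambda^2,3\Lambda^2]$, and $h,h',h''$ are bounded by $C$. Its Fourier transform is bounded by $4\Lambda^2$ everywhere and by $4\Lambda^2(4/\Lambda)^\Lambda$ on $[-1/2,1/2]$. We have
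$$\mathbb Eh(c+rZ)=\frac1{2\pi}\int\hat h(\xi)e^{ic\xi-r^2\xi^2/2}\,d\xi.$$
Splitting this integral and its derivatives at $|\xi|=1/2$ gives two facts.

- **(H1)** $\mathbb Eh(c+rZ)$ and $\mathbb Eh'(c+rZ)$ are negligible, uniformly in $c\in\mathbb R$ and $r\ge\sqrt\Lambda/2$.
- **(H2)** $\frac d{dr}\big[\mathbb Eh(rZ)-e^{-r^2/2}\big]$ is negligible, uniformly in $r\ge0$.

For $r<\sqrt\Lambda/2$, (H2) follows instead from $e^{-r^2/2}=\mathbb E\cos(rZ)$ and the Gaussian tail bound.

Let $\Gamma(g)=1+\min\{N,1/|g|\}$ and $\bar\Gamma=\mathbb E\Gamma(Z)\lesssim1$. Draw $\zeta=(A,g,G)$ with independent components. Here $A$ is uniform on $\mathcal A$, and $g$ has density $\Gamma/\bar\Gamma$ with respect to $N(0,1)$. Put $\omega=(\Lambda g,AG)$. Set
$$T_1=\lceil(T+1)/2^{J-1}\rceil\ge4^J,\qquad\kappa=\Lambda^{-C_1}T_1^{-1/2}.$$
The absolute constant $C_1$ will be chosen large. The implicit constants in the estimates used to choose it do not depend on it. Define
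$$\mu_n(\zeta,u)=-\frac{\kappa|\mathcal A|\Lambda\bar\Gamma}{\sqrt{2\pi}\,\Gamma(g)}\mathbf 1[A=A_n]\int D_n(s')\,h'\big(u-\Lambda gs'-\langle G,A_nc_n\rangle\big)\,ds',$$
and write $\mu_n^w(\zeta)=\mu_n(\zeta,\langle\omega,w\rangle)$.

The prefactor undoes the choice of $A$ and the reweighting of $g$. Thus $\mathbb E[\mu_n^w\omega]$ is the gradient in $w$ of
$$-\frac{\kappa\Lambda}{\sqrt{2\pi}}\int D_n(s')\,\mathbb Eh\Big(Z\sqrt{\Lambda^2(s-s')^2+r_n^2}\Big)ds'.$$
By (H2), uniformly in $w$,
$$\mathbb E[\mu_n^w\omega]=-\kappa\nabla\big(\mathbb E[D_n(S)]\Psi_n\big)+\text{negligible}.\tag{6}$$
Let $\|\cdot\|_\zeta$ and $\langle\cdot,\cdot\rangle_\zeta$ denote the $L^2$ norm and inner product over $\zeta$.

**Lemma 6.** *The following hold for all values of the secrets.*

*(a) For each $\zeta$, the function $\mu_n(\zeta,\cdot)$ and its derivative have $L^\infty$ and $L^1$ norms $\lesssim\kappa\Delta_n$.*

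*(b) $\|\mu_n^w\|_\zeta^2\lesssim\kappa^2\Delta_n^2/(1+r_n)$.*

*(c) Let register $i$ be sharp at step $n$, and obtain $\tilde\mu_n$ by replacing its key $v^*$ with $\tilde v$. Let $\mathcal L$ be a line through $\tilde v$ and the block $v_i$ of $w$. If $\operatorname{dist}(v^*,\mathcal L)>R_i/2$, then $\langle\mu_n^w,\tilde\mu_n^w\rangle_\zeta$ is negligible.*

*Proof.* If $|g|\le1/N$, use $\Gamma(g)\ge N$ and $\int D_n\le N\Delta_n$. Otherwise integrate by parts, and use $|g|\Gamma(g)\ge1$ and $\int|D_n'|=2\Delta_n$. In both cases
$$\mu_n(\zeta,u)=\int h_*\big(u-\Lambda gs'-\langle G,A_nc_n\rangle\big)\,\nu(ds'),$$
where $h_*\in\{h,h'\}$ and the signed measure $\nu$ depend only on $(A,g)$. The total variation of $\nu$ is $\lesssim\kappa\Delta_n$. This gives (a).

Now fix $g$ and $A=A_n$. At $u=\langle\omega,w\rangle$, the argument of $h_*$ is $\Lambda g(s-s')+\langle G,A_n(X-c_n)\rangle$. It is Gaussian with standard deviation $r_n$, so it falls in the support of $h_*$ with probability $\lesssim1/(1+r_n)$. Minkowski's inequality gives (b).

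For (c), let $G'$ be the part of $G$ on the block $v_i$. Condition also on the other parts of $G$ and on the projection of $G'$ onto the direction of $\mathcal L$. This fixes $\tilde\mu_n^w$. The argument of $h_*$ in $\mu_n^w$ remains Gaussian, with standard deviation $2^{-i}\operatorname{dist}(v^*,\mathcal L)\ge\sqrt\Lambda/2$. Now apply (H1) and (a). ∎

Put $\mu=\sum_n\mu_n$. By (P4), $\sum_n\Delta_n\lesssim2^J\le\sqrt{T_1}$. For large $C_1$, each of the four norms in Lemma 6(a), summed over $n$, is therefore at most $1/8$.

We next hide $\mu$ in noise while keeping the loss nonnegative. Draw $\varphi$ uniformly from $[0,2\pi]$ and define $\vartheta(u)$ by
$$\vartheta+2\mu(\zeta,u)\sin\vartheta=u+\varphi.$$
The left side is increasing in $\vartheta$, so the solution is unique. Given $\zeta$ and $u$, the angle $\vartheta$ modulo $2\pi$ has density
$$\frac{1+2\mu(\zeta,u)\cos\vartheta}{2\pi},\qquad\text{so that}\qquad\mathbb E_\varphi\cos\vartheta=\mu(\zeta,u).\tag{7}$$
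Implicit differentiation gives $|\vartheta'-1|\le3(|\mu|+|\partial_u\mu|)$. Hence $|\vartheta'|\le2$ and $|\int_0^u\cos\vartheta|\le2+\int_{\mathbb R}|\vartheta'-1|<3$.

Draw a vector $\omega$ and a function $y:\mathbb R\to\mathbb R_+$ from one of the following $2J+4$ sources, chosen uniformly.

- The hidden source takes $\omega$ from $\zeta$ and sets $y(u)=3+\int_0^u\cos\vartheta$.
- The clock source takes $\omega=(1,0)$ and $y(u)=\kappa\,\mathbb EB(u+Z/\Lambda)$.
- For each block of each register $j$, one source takes $\omega=G/R_j$ on that block and zero elsewhere, with $y=\kappa\delta R_j\psi$.

For large $C_1$ we always have $y\ge0$, $y(0)\le3$, $|y'|\le1$ and $|y''|\le2$. The example has label $y$, and its input and loss are
$$x=\Lambda^{-2}\omega\,\mathbf 1[\|\omega\|\le\Lambda^2],\qquad\ell(a,y)=\frac{y(\Lambda^2a)}{2\Lambda^4}.$$
The functions satisfying these four bounds form a closed subset of the Polish space $C^2(\mathbb R)$, so the labels can be coded measurably as real numbers. We have $\ell\ge0$, $\ell(0,y)\le1$, $|\ell'|\le1/2$ and $|\ell''|\le1$. Both assumptions therefore hold, for every $\alpha$.

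Every $A\in\mathcal A$ has operator norm at most $1$ and squared Frobenius norm at most $2\Lambda(J+1)$. By Gaussian concentration, $\mathbb E\|\omega\|\mathbf 1[\|\omega\|>\Lambda^2]$ is negligible for every source. With (6) and (7) we obtain, uniformly in $w$,
$$\nabla\mathcal E(w)=\frac{\kappa}{2\Lambda^4(2J+4)}\nabla F(w)+\text{negligible}.\tag{8}$$

#### 4) The information bound

We strengthen the method by giving it, in every round $k$, a pair $(\zeta_k,\vartheta_k)$ from the hidden source. Here $\vartheta_k$ is the angle at $u=\langle\omega_k,w_k\rangle$, modulo $2\pi$. The other sources do not involve the secrets, so the method can simulate its original feedback. We condition on its internal randomness and treat it as deterministic.

A *signal* is a sequence of functions $f_k(\zeta)$ bounded by $1/8$, where $f_k$ may depend on the first $k-1$ observations. It generates observations by drawing a fresh $\zeta_k$ and then drawing $\vartheta_k$ from (7), with $f_k(\zeta_k)$ in place of $\mu$.

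**Lemma 7.** *Let $P,Q$ be the laws generated by signals $f,f^0$, and let $V=\sum_{k<t}\|f_k-f_k^0\|_\zeta^2$. Let $E$ be an event determined by the first $t-1$ observations and independent randomness. If $V\le V_0$ on $E$, then $P(E)^2\le e^{3V_0}Q(E)$.*

*Proof.* By (7), the conditional $\chi^2$ divergence in round $k$ is at most $3\|f_k-f_k^0\|_\zeta^2$. Successive conditioning shows that the likelihood ratio $W$ satisfies $\mathbb E_Q[W^2e^{-3V}]\le1$. Apply the Cauchy–Schwarz inequality to $P(E)=\mathbb E_Q[W\mathbf 1_E]$. ∎

The program executes $\mathrm{load}(0)$ exactly $2^{J-1}$ times. Let $n_e$ be the step preceding the $e$-th execution. Round $t\le T+1$ belongs to *epoch* $e=\lceil t/T_1\rceil\le2^{J-1}$. A secret is *pending* in epoch $e$ if its load begins after step $n_e$. We call $w_t$ *early* if $\|a_i-a^*\|\le R_i/2$ for some register $i$ and some secret of that register pending in the epoch of $t$. Let $\tau$ be the first $t$ for which $w_t$ is early, with $\tau=\infty$ if there is none.

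**Lemma 8.** *Over the secrets and the observations, $\mathbb P(\tau\le T+1)$ is negligible.*

*Proof.* Fix $t\le T+1$ and let $e$ be its epoch. It suffices to show that $\mathbb P(\tau=t)$ is negligible.

*Future terms are rarely touched.* We claim that a point which is not early in epoch $e'$ satisfies
$$n-n_{e'}\lesssim1+r_n\qquad\text{for all }n>n_{e'}.\tag{9}$$
This is clear if $n\le n_{e'}+M$. Otherwise, by (P2), a pending secret is sharp at step $n$ in a register $\ge j(n)-1$. Let $i$ be the highest register holding a sharp pending secret. Then $r_n\ge R_i/2\ge2^i$. If $i+2>J$, then $N\lesssim2^i$ and (9) follows. Otherwise register $i+2$ is sharp by (P1), and its secret is not pending. That secret has been held since step $n_{e'}$, so (P3) gives $n-n_{e'}\le4M2^{i+3}$. This proves (9).

For $n>n_e$ and $e'\le e$ we have $n-n_{e'}\ge e-e'+1$. Hence, for any set $I$ of steps after $n_e$, Lemma 6(b) and (9) give
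$$\sum_{k<\min\{t,\tau\}}\Big\|\sum_{n\in I}\mu_n^{w_k}\Big\|_\zeta^2\lesssim\kappa^2\Big(\sum_{n\in I}\Delta_n\Big)^2\sum_{e'\le e}\frac{T_1}{e-e'+1}\lesssim\Lambda^{-2C_1}\Big(\sum_{n\in I}\Delta_n\Big)^2.\tag{10}$$
This holds for all values of the keys. By (P3) and (P4), we can choose $C_1$ so that the left side of (10) is

- at most $1/4$ when $I=\{n_e+1,\dots,n_e+M\}$, since these steps have level one;
- at most $4^i$ when $I$ is the set of steps holding one pending secret of register $i$.

*Later terms have negligible posterior mean.* Let $\mathcal G$ consist of all addresses and of the keys that are not pending in epoch $e$. Let $\bar\mu_{n,k}$ be the conditional mean of the function $\mu_n^{w_k}$, given $\mathcal G$ and the first $k-1$ observations. The event $\{\tau>k\}$ is determined by the same information. We claim that
$$\mathbb E\big[\mathbf 1_{\tau>k}\|\bar\mu_{n,k}\|_\zeta^2\big]\text{ is negligible for }k<t\text{ and }n>n_e+M.\tag{11}$$

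By (P2), a pending secret is sharp at step $n$. Let $v^*$ be its key and $i$ its register. Condition on all other keys as well, which can only increase the quantity in (11) by Jensen's inequality. Draw $\tilde v$ independently from the posterior of $v^*$ under this conditioning, given the first $k-1$ observations. The increased quantity equals
$$\mathbb E\big[\mathbf 1_{\tau>k}\langle\mu_n^{w_k},\tilde\mu_n^{w_k}\rangle_\zeta\big].$$
The inner product is at most $1$. By Lemma 6(c), it therefore suffices to bound the probability of
$$E=\{\tau>k,\ \operatorname{dist}(v^*,\mathcal L)\le R_i/2\},$$
where $\mathcal L$ passes through $\tilde v$ and the block $v_i$ of $w_k$.

Fix the addresses and the other keys. Let $P_{v^*}$ be the law of the observations given $v^*$. Let $Q$ be the law obtained by deleting from $\mu$ all terms that hold this secret. The line $\mathcal L$ is a fixed randomized function of the observations, so its law under $Q$ does not depend on $v^*$. Lemma 7 and (10) give $P_{v^*}(E)^2\le e^{3\cdot4^i}Q(E)$. Averaging over $v^*$ and using (3),
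$$\mathbb P(E)^2\le\exp\big(3\cdot4^i-4^i\Lambda/C\big).$$
This proves (11).

*Pending addresses are not found.* The density (7) is affine in $\mu$. Given $\mathcal G$, the observations are therefore generated by the signal $f_k=\sum_n\bar\mu_{n,k}$. Compare it with $f_k^0=\sum_{n\le n_e}\mu_n^{w_k}$, which involves no pending secret. On $\{\tau\ge t\}$, (10) and Jensen's inequality give
$$V=\sum_{k<t}\|f_k-f_k^0\|_\zeta^2\le\frac12+2\sum_{k<t}\Big\|\sum_{n>n_e+M}\bar\mu_{n,k}\Big\|_\zeta^2.$$
Here we used that each summand in (10) was bounded uniformly in the keys. By (11) and Markov's inequality, $\mathbb P(\tau\ge t,V>1)$ is negligible.

Under the law generated by $f^0$, the point $w_t$ is independent of the pending addresses. By (3), it is early with probability at most $Ne^{-\Lambda/C}$. Apply Lemma 7 given $\mathcal G$, and then average over $\mathcal G$. This shows that $\mathbb P(w_t\text{ is early},V\le1)$ is negligible. The two bounds together prove the lemma. ∎

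*Proof of Theorem 2.* Average over the internal randomness of the method. By Lemma 8 and (3), there is a regular choice of the secrets for which, with probability at least $1-1/T$, none of $w_1,\dots,w_{T+1}$ is early. The last secret of register $J$ is pending in every epoch. On this event, Lemma 5 gives $\|\nabla F(w_t)\|>\delta/10$ for all $t\le T+1$. By (8),
$$\|\nabla\mathcal E(w_t)\|^2\gtrsim\kappa^2\gtrsim2^J/T.\qquad∎$$

### B. Proof of Theorem 3

Fix an accuracy $\epsilon\le1/20$. In this subsection, $\lesssim$ hides powers of $\log(1/\epsilon)$ and constants depending on $\alpha$. We first reduce to finite dimension. We then estimate the risk on a ball by integrating observed derivatives, and finally we shrink the ball.

**Lemma 9.** *Let $V$ be the span of $K_{x_1},\dots,K_{x_m}$. For a suitable $m\lesssim\epsilon^{-2}$, with probability at least $1-\epsilon^4$, every $w$ with $\mathcal E(w)\le2$ satisfies $\|P_{V^\perp}\nabla\mathcal E(w)\|^2\le5\epsilon^2$.*

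*Proof.* Let $\Sigma=\mathbb E[K_x\otimes K_x]$. Let $P_m$ project onto the orthogonal complement of the first $m$ features, and put $\Sigma_m=P_m\Sigma P_m$ and $b=P_mK_{x_{m+1}}$. For integers $p\ge1$, Jensen's inequality in an eigenbasis of $\Sigma_{m+1}$ and the bound $\|b\|\le1$ give
$$\operatorname{tr}\Sigma_{m+1}^p\le\operatorname{tr}(P_{m+1}\Sigma_m^p)\le\operatorname{tr}\Sigma_m^p-\langle b,\Sigma_m^pb\rangle.$$
Thus $a_p(m)=\mathbb E\operatorname{tr}\Sigma_m^p$ satisfies $a_p(m+1)\le a_p(m)-a_{p+1}(m)$. It follows that $k\,a_{p+1}(m+k)\le a_p(m)$. Since $a_1(0)\le1$, we get $a_{p+1}(pk)\le k^{-p}$.

Take $k=\lceil3\epsilon^{-2}\rceil$, $p=\lceil6\log(1/\epsilon)\rceil$ and $m=pk$. Markov's inequality gives $\mathbb P(\|\Sigma_m\|>\epsilon^2)\le\epsilon^4$. Outside this event, Cauchy–Schwarz and (2) give $\langle v,\nabla\mathcal E(w)\rangle^2\le5\epsilon^2$ for every unit vector $v\perp V$. ∎

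**Lemma 10.** *Let $V$ be a subspace of finite dimension $D\ge1$, let $w\in V$, and let $0<R\le1/(20\epsilon)$. Put $\Theta=1+(R^\alpha/\epsilon)^{1/(1+\alpha)}$. From $n$ rounds one can compute a continuous function $\hat E$ such that, with probability at least $1-\epsilon^6$,*
$$|\hat E(v)-\mathcal E(w+v)+\mathcal E(w)|\le\epsilon R\,(2+\mathcal E(w+v))\quad\text{for all }v\in V,\ \|v\|\le R.\tag{12}$$
*One can take $n\lesssim\epsilon^{-2}\min\{\Theta,\sqrt D\}$ under Assumption 2, and $n\lesssim\epsilon^{-2}(\Theta+R^{\max\{1,2\alpha\}})$ without it.*

*Proof.* Identify $V$ with $\mathbb R^D$ and write $x$ for $P_VK_x$. In each round, query $w+U$ with a fresh $U=RG/|Z|$. Given the example, $u=\langle U,x\rangle$ has the Cauchy density $p_x$ with scale $R\|x\|$. For $v_1,v_2\in V$, the method can compute
$$Y(v_1,v_2)=\frac{\ell'(\langle w,x\rangle+u,y)}{p_x(u)}\Big(\mathbf 1[u\le\langle v_1,x\rangle]-\mathbf 1[u\le\langle v_2,x\rangle]\Big),$$
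with $Y=0$ if $x=0$. Integration over $u$ gives $\mathbb EY=\mathcal E(w+v_1)-\mathcal E(w+v_2)$.

Let $\delta_k=2^{-k}R$, and let $k_*\ge0$ be the first index with $\delta_k^{1+\alpha}\le\epsilon R$. Then $2^{k_*}\le2\Theta$. Let $\pi_{0,v}$ be the law of $(v+RG,0)$. For $1\le k\le k_*$, let
$$\pi_{k,v}=N(v,\delta_k^2I)\otimes N(v,\delta_{k-1}^2I).$$
The sum $\sum_k\int\mathbb EY\,d\pi_{k,v}$ telescopes to $\mathbb E\,\mathcal E(w+v+\delta_{k_*}G)-\mathcal E(w)$. By (1) applied to each loss, this is within $\epsilon R$ of $\mathcal E(w+v)-\mathcal E(w)$.

We next bound the second moments. Fix the example. Under $\pi_{k,v}$, both numbers $\langle v_i,x\rangle$ lie within $2\delta_k\|x\|H$ of $\langle v,x\rangle$, where $H=1+|Z_1|+|Z_2|$ for standard Gaussians $Z_1,Z_2$. Between these two numbers,
$$1/p_x(u)\le CRH^2,\qquad\ell'(\langle w,x\rangle+u,y)^2\le2\ell'(\langle w+v,x\rangle,y)^2+C\delta_k^{2\alpha}H^2.$$
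Put $s_k=1$ under Assumption 2, and $s_k=1+\delta_k^{2\alpha}$ otherwise. Using Assumption 2 or (2), we find an absolute constant $C_2$ with
$$\int\mathbb EY^2\,d\pi_{k,v}\le C_2R\delta_ks_k\,(1+\mathcal E(w+v)).\tag{13}$$

Obtain $\pi_k$ from $\pi_{k,v}$ by replacing each factor $N(v,\sigma^2I)$ with $N(0,(\sigma^2+R^2/D)I)$. The formula for the relative entropy of Gaussians gives, for $\|v\|\le R$,
$$\mathrm{KL}(\pi_{k,v}\|\pi_k)\le D\log(1+4^k/D)\le2^k\min\{2^k,\sqrt D\}.\tag{14}$$

Let $\phi(a)=\operatorname{sign}(a)\log(1+|a|+a^2/2)$, which satisfies $e^{\pm\phi(a)}\le1\pm a+a^2/2$. Put $\epsilon'=\epsilon/(k_*+1)$ and $\lambda_k=\epsilon'/(C_2\delta_ks_k)$. With $Y_i$ computed from round $i$, define
$$\hat Y_k=\frac1{n\lambda_k}\sum_{i=1}^n\phi(\lambda_kY_i),\qquad\hat E(v)=\sum_{k=0}^{k_*}\int\hat Y_k\,d\pi_{k,v}.$$
For each $(v_1,v_2)$, the variable $\exp\big(\pm n\lambda_k(\hat Y_k-\mathbb EY)-n\lambda_k^2\mathbb EY^2/2\big)$ has mean at most one. Integrate it over $\pi_k$, apply Markov's inequality, and use $\int f\,d\pi\le\mathrm{KL}(\pi\|\pi_k)+\log\int e^f\,d\pi_k$. With probability at least $1-\epsilon^6$, for all $k$ and $v$,
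$$\Big|\int(\hat Y_k-\mathbb EY)\,d\pi_{k,v}\Big|\le\frac{\lambda_k}2\int\mathbb EY^2\,d\pi_{k,v}+\frac{\mathrm{KL}(\pi_{k,v}\|\pi_k)+\log(2(k_*+1)\epsilon^{-6})}{n\lambda_k}.$$
By (13), the first term is at most $\epsilon'R(1+\mathcal E(w+v))/2$. By (14), the second is at most $\epsilon'R/2$ for some
$$n\lesssim\epsilon^{-2}\max_{k\le k_*}s_k\min\{2^k,\sqrt D\}.$$
Summing over $k$ proves (12). Under Assumption 2 this is the stated bound on $n$. Otherwise $s_k\le2+\delta_k^{\max\{1,2\alpha\}}$, so $s_k2^k\le4\Theta+R^{\max\{1,2\alpha\}}$. ∎

*Proof of Theorem 3.* Construct $V$ as in Lemma 9. If $V=\{0\}$, output $0$. Otherwise we proceed in stages, each using fresh examples. A stage with parameters $(R,\beta)$ applies Lemma 10 at the current point $w$ and moves to $w+\hat v$, where $\hat v$ minimizes $\hat E(v)+\beta\|v\|$ over $v\in V$, $\|v\|\le R$. Assume for now that the events of Lemmas 9 and 10 all hold.

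Suppose $\mathcal E(w)\le2$. Comparing $\hat v$ with $0$ in (12) and using $\epsilon R\le1/20$ gives $\mathcal E(w+\hat v)+\beta\|\hat v\|\le3$. At points with risk at most $3$, the error in (12) is at most $5\epsilon R$. Therefore
$$\mathcal E(w+\hat v)+\beta\|\hat v\|\le\mathcal E(w+v)+\beta\|v\|+10\epsilon R\qquad(v\in V,\ \|v\|\le R),\tag{15}$$
the case $\mathcal E(w+v)>3$ being immediate.

Choose $R_0\in[1/20,1/(20\epsilon)]$, and put $R_i=2^{-i}R_0$ and $\beta_i=60(i+1)\epsilon$. Starting from $0$, repeat the stage $(R_0,\beta_0)$ until a move has length at most $R_0/2$. By (15) with $v=0$, each longer move lowers the risk by at least $20\epsilon R_0$. This phase thus has at most $1+1/(20\epsilon R_0)$ stages, and we impose that number as a cap. Then run the stages $(R_i,\beta_i)$ for $i=1,2,\dots$, once each. The total increase of the risk is at most $\sum_i10\epsilon R_i\le1$, so the risk stays at most $2$.

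If stage $i$ moves by at most $R_i/2$, then (15) shows that the new point $w$ satisfies
$$\mathcal E(w+v)\ge\mathcal E(w)-\beta_i\|v\|-20\epsilon R_{i+1}\qquad(v\in V,\ \|v\|\le R_{i+1}).\tag{16}$$
Combining (16) with (15) at $v=0$ for the next stage gives $60\epsilon\|\hat v\|\le30\epsilon R_{i+1}$. So the next move has length at most $R_{i+1}/2$, and (16) holds for all $i$ by induction.

Stop as soon as $R_{i+1}^\alpha\le\epsilon$, which happens for some $i\lesssim1$. In (16), take $v$ of length $R_{i+1}$ in the direction $-P_V\nabla\mathcal E(w)$. By (1), $\|P_V\nabla\mathcal E(w)\|\le\beta_i+21\epsilon$. Lemma 9 then gives $\|\nabla\mathcal E(w)\|^2\lesssim\epsilon^2$.

The total failure probability is $O(\epsilon^4)$. The output always has norm $O(1/\epsilon)$, so its squared gradient is always $O(\epsilon^{-2})$. Hence the output satisfies $\mathbb E\|\nabla\mathcal E(w)\|^2\lesssim\epsilon^2$.

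It remains to count rounds. For Part (a), take $R_0=1/(20\epsilon)$. There are $\lesssim1$ stages, each with $\Theta\le1+1/\epsilon$. The number of rounds is therefore $\lesssim\epsilon^{-2}\min\{\epsilon^{-1},\sqrt d\}$.

For Part (b) with $\alpha\le1/2$, the same $R_0$ needs $\lesssim\epsilon^{-3}$ rounds. For $\alpha>1/2$, take $R_0=\epsilon^{-1/(\alpha(1+2\alpha))}/20$. Then $\Theta\lesssim R_0^{2\alpha}$ in every stage, and the number of rounds is
$$\lesssim(\epsilon R_0)^{-1}\epsilon^{-2}R_0^{2\alpha}\lesssim\epsilon^{-3-\gamma}.$$
Solving for $\epsilon$ in terms of $T$ proves both parts. ∎

## V. Conclusion

With one gradient per example, nonconvex kernel learning with Lipschitz losses has the minimax rate $\min\{\sqrt d/T,\,T^{-2/3}\}$ up to logarithmic factors, for every Hölder exponent. The exponent $2/3$ persists without bounded gradients when $\alpha\le1/2$. The guarantee of [1] can thus be improved for every $\alpha$, but not beyond this exponent. It remains open to find the exact exponent for $\alpha>1/2$ with unbounded gradients, and to attain these rates in polynomial time.
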